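# How large must an objective be to single out an integer solution?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the strict version of inverse integer programming, in which a given solution must beat every other solution by one unit, and ask how large the objective has to be. For any system of integer inequalities in $n$ variables, each vertex of the integer hull is singled out by a nonnegative combination of the constraints whose total weight is bounded in terms of $n$ alone. The bound is a product of $n$ Sylvester numbers, and a product of $n-2$ does not suffice. We then take programs $Ax\le b$, $x\in\mathbb Z^n_+$, with nonnegative integer data, $n\ge2$, and $\prod_i(b_i+1)\le N$. Among solutions that some nonnegative objective singles out, the worst case requires coefficients of size $N^{\Theta(\eta)}$, where $\eta=1+(\min\{n,\log_2N\}-\log_2\log_2N)^+$. The lower bound holds for knapsack problems.

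**Keywords** Inverse optimization · Integer programming · Integer hull · Knapsack problem · Sylvester sequence

## 1 Introduction

We consider an integer program $\max\{d^Tx: Ax\le b,\ x\in\mathbb Z^n_+\}$ with nonnegative data, together with a feasible solution $x^0$. Inverse optimization [1] seeks an objective near a given target for which $x^0$ is optimal. Schaefer [17] described the cone of such objectives by a superadditive linear system with one variable for each of the $N=\prod_i(b_i+1)$ integer vectors between $0$ and $b$. Bulut and Ralphs [7] studied the complexity of the inverse problem.

This cone contains the zero vector, and an objective on its boundary may leave $x^0$ tied with other solutions. An objective explains the choice of $x^0$ only if it breaks these ties. Suppose that this is possible. How large must the objective be for $x^0$ to win by one unit? Since the description in [17] has size polynomial in $N$, it is natural to ask whether coefficients polynomial in $N$ suffice.

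Earlier results give bounds whose degree grows with $n$. The bounds of Cook et al. [8] on the facets of integer hulls yield $(n\Delta)^{O(n^2)}$, where $\Delta$ is the largest entry of $A$. Coefficient reduction, introduced by Frank and Tardos [11] and refined by Eisenbrand et al. [10], yields $(nN)^{O(n)}$. So does the bound of Deza et al. [9] on the distance between disjoint lattice polytopes. A standard support bound allows $n$ to be replaced by $\min\{n,\log_2N\}$. The separation of a lattice point from a lattice polytope also enters the recent iteration bounds of Kitaoka [15] for inverse integer programming. The extremal examples in [9,10] concern pairs of polytopes or orderings of a whole box, rather than one solution of an integer program with small $N$.

We show that a real objective of size $2^{2^n}\Delta$ always suffices, so that in fixed dimension the dependence on the data is linear. This follows from a theorem about vertices of arbitrary integer hulls. We then determine the worst-case size, for real and for integer objectives, up to a constant factor in the exponent. It is polynomial in $N$ exactly when $n\le\log_2\log_2N+O(1)$. Past this threshold the exponent grows linearly with $n$, until the size reaches $N^{\Theta(\log N)}$. One constraint suffices for these lower bounds. The upper bounds rest on an approximation lemma from the theory of lattice simplices with one interior lattice point [3,4,5,13].

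## 2 Preliminaries

Let $b\in\mathbb Z^m_{++}$ and $\hat B=\{\beta\in\mathbb Z^m:0\le\beta\le b\}$. As in [17], the columns of the $m\times n$ matrix $A$ belong to $\hat B$, and we assume that none is zero. Let
$$S=\{x\in\mathbb Z^n_+:Ax\le b\}.$$
From now on, $N\ge4$ is any integer with $|\hat B|\le N$. The largest entry $\Delta$ of $A$ and all coordinates of points of $S$ are less than $N$. We write $\log$ for $\log_2$, $\mathbf 1$ for the all-ones vector, $e_j$ for a unit vector, and $t^+=\max\{t,0\}$. Implied constants are absolute unless stated otherwise.

For $x^0\in S$, let $D^*$ be the set of *inverse-feasible* objectives, that is, those $d\in\mathbb R^n_+$ for which $x^0$ maximizes $d^Tx$ over $S$. We impose no other constraints on $d$. An objective has *margin* $\varepsilon$ if
$$d^Tx^0\ge d^Tx+\varepsilon\qquad\forall x\in S\setminus\{x^0\}.$$
Call $x^0$ *exposed* if some $d\in\mathbb R^n_+$ has positive margin, or equivalently if $D^*$ has nonempty interior. For such a solution define
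$$\kappa(x^0)=\min\{\|d\|_\infty: d\in\mathbb R^n_+\text{ has margin }1\}.$$
Let $\kappa_{\mathbb Z}(x^0)$ be the same minimum over $\mathbb Z^n_+$. It is the size of the smallest nonnegative integer objective for which $x^0$ is the unique optimum.

The argument for part (i) of the first lemma goes back to Gomory [12]. See [2] for recent estimates of this product.

**Lemma 1** *Let $x^0$ be exposed, with $s$ nonzero entries.*

(i) *$\prod_j(x^0_j+1)\le N$, and $1\le s\le\log N$.*

(ii) *Deleting the columns outside the support of $x^0$ does not change $\kappa(x^0)$. After the deletion, every $d\in\mathbb R^s$ with margin $1$ is nonnegative.*

(iii) *$\kappa(x^0)\le\kappa_{\mathbb Z}(x^0)\le(\|x^0\|_1+1)\,\kappa(x^0)\le N\kappa(x^0)$.*

*Proof* No other point of $S$ dominates $x^0$, so $x^0\ne0$. If distinct $x,x'\in\mathbb Z^n_+$ satisfied $x,x'\le x^0$ and $Ax=Ax'$, then both $x^0\pm(x-x')$ would lie in $S$, which is impossible. Hence $A$ maps $\{x\in\mathbb Z^n_+:x\le x^0\}$ injectively into $\hat B$, proving (i).

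Restricting an objective to the support preserves its margin. Conversely, let $d$ have margin $1$ after the deletion. Comparing $x^0$ with $x^0-e_j$ gives $d_j\ge1$. The restriction of any $x\in S\setminus\{x^0\}$ is feasible and differs from that of $x^0$, since otherwise $x$ would dominate $x^0$. Thus $d$, extended by zeros, has margin $1$. This proves (ii).

If $d\ge0$ has margin $1$ and $L=\|x^0\|_1+1$, then $\lfloor Ld\rfloor$ has margin $L-\|x^0\|_1=1$. Finally, $L\le N$ by (i). □

The *Sylvester numbers* $2,3,7,43,\dots$ are defined by $q_j=T_{j-1}+1$, where $T_0=1$ and $T_j=q_1\cdots q_j$. They are pairwise coprime. For $j\ge1$, induction gives
$$\sum_{i=1}^j\frac1{q_i}=1-\frac1{T_j},\qquad 2^{2^{j-1}}\le T_j<2^{2^j},\qquad T_1\cdots T_j\le T_j^2\le T_{j+1}\le T_j^3.\tag{1}$$

Lemma 2 is a form of a lemma of Hensley [13], with the sharp constants that appear in [3,5]. We include a proof for completeness. Its first half is the argument of Soundararajan [18], and its second half is that of Averkov [4].

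**Lemma 2** *Let $\lambda_1\ge\dots\ge\lambda_j>0$ and $1-1/T_j<\sum_i\lambda_i\le1$. There is an $\alpha\in\mathbb Z^j_+$ such that $Q=1+\sum_i\alpha_i$ satisfies $2\le Q\le T_j$ and $\alpha_i\le Q\lambda_i$ for all $i$.*

*Proof* We first claim that if $\theta_1\ge\dots\ge\theta_l>0$ and
$$\theta_1\cdots\theta_i\le1-\theta_1-\dots-\theta_i\qquad\forall i\le l,\tag{2}$$
then $\sum_i\theta_i\le1-1/T_l$. Take a counterexample with $l$ minimal. Then $\prod_iq_i\theta_i<1$ by (2). Let $r$ be the largest index with $\prod_{i=r}^lq_i\theta_i\le1$. By this choice, all partial sums of $\ln(q_r\theta_r),\dots,\ln(q_l\theta_l)$ are nonpositive. The inequality $e^u\ge1+u$ and summation by parts give
$$\sum_{i=r}^l\Big(\frac1{q_i}-\theta_i\Big)\ge-\sum_{i=r}^l\theta_i\ln(q_i\theta_i)\ge0.$$
By minimality, $\sum_{i<r}\theta_i\le\sum_{i<r}1/q_i$. Adding the two inequalities gives a contradiction, which proves the claim.

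It follows that (2) fails for $\lambda$ at some first index $l\le j$. Put $\theta_i=\lambda_i$ for $i<l$, and choose $\theta_l\in(0,\lambda_l)$ so that (2) is an equality at $l$. By the claim,
$$\tau:=1-\sum_{i\le l}\theta_i=\prod_{i\le l}\theta_i\ge1/T_l.$$
The $l$ linear forms $\alpha_i/\theta_i-(\alpha_1+\dots+\alpha_l)$ have determinant $\tau/\prod_i\theta_i=1$. By Minkowski's theorem, they all lie in $[-1,1]$ at some nonzero $\alpha\in\mathbb Z^l$. Changing sign if necessary, assume $Q=1+\sum_i\alpha_i\ge1$. Then
$$(Q-2)\theta_i\le\alpha_i\le Q\theta_i\qquad\forall i\le l.$$
If $Q=1$, this forces $\alpha=0$. Hence $Q\ge2$ and $\alpha\ge0$. Summing the upper bounds gives $Q-1\le Q(1-\tau)$, so $Q\le T_l\le T_j$. Extend $\alpha$ by zeros. □

## 3 Bounding objectives that single out a solution

We first allow data of arbitrary sign. Let $C$ be an integer matrix, let $c$ be an integer vector, and let $X=\{x\in\mathbb Z^n:Cx\le c\}$. Fix a vertex $x^0$ of $\operatorname{conv}X$, and put
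$$G=\{x-x^0:x\in X,\ x\ne x^0\}.$$
Then $0\notin\operatorname{conv}G$. The next lemma restricts the ways in which a convex combination of $G$ can come close to $0$.

**Lemma 3** *Let $w=\sum_{i=1}^k\lambda_ig^i$, where $g^i\in G$, $\lambda_1\ge\dots\ge\lambda_k>0$ and $\sum_i\lambda_i=1$. Let $H\ge1$ be an integer, and suppose that every entry of $-Cw$ is less than $1/T_H$. Then $k>H$, and $\lambda_{j+1}\ge1/(kT_j)$ for $j=1,\dots,H$.*

*Proof* Suppose that $\lambda_1+\dots+\lambda_j>1-1/T_j$ for some $1\le j\le\min\{k,H\}$. Take $\alpha$ and $Q$ from Lemma 2, put $\alpha_i=0$ for $i>j$, and consider the integer vector
$$g=-\sum_{i=1}^k\alpha_ig^i=\sum_{i=1}^k(Q\lambda_i-\alpha_i)g^i-Qw.$$
The coefficients $Q\lambda_i-\alpha_i$ are nonnegative and sum to $1$. Since $Q\le T_H$,
$$C(x^0+g)\le c-QCw<c+\mathbf 1.$$
By integrality, $x^0+g\in X$. Thus $g=0$ or $g\in G$. In either case the relation $g+\sum_i\alpha_ig^i=0$, with $\alpha\ne0$, contradicts $0\notin\operatorname{conv}G$.

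Therefore $\sum_{i>j}\lambda_i\ge1/T_j$ for all $1\le j\le\min\{k,H\}$, and both assertions follow. □

**Lemma 4** *Let $Y\subseteq\mathbb R^n$ be nonempty, compact and convex. Suppose that $\max_{d\in Y}(-d^Tw)\ge1$ for every convex combination $w$ of linearly independent elements of $G$. Then some $d\in Y$ satisfies $-d^Tg\ge1$ for all $g\in G$.*

*Proof* By compactness it suffices to treat a finite nonempty subset $G'$ of $G$. For $w\in\operatorname{conv}G'$, consider
$$\max\Big\{\sum_{g\in G'}\mu_g:\ \sum_{g\in G'}\mu_gg=w,\ \mu\ge0\Big\}.$$
This linear program is bounded because $0\notin\operatorname{conv}G'$, and its value is at least $1$. A basic optimal solution expresses $w$ as a multiple, by a factor of at least $1$, of a convex combination of linearly independent elements. Hence $\max_{d\in Y}(-d^Tw)\ge1$ on all of $\operatorname{conv}G'$. The minimax theorem completes the proof. □

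**Theorem 1** *Let $C$ and $c$ be integer, let $X=\{x\in\mathbb Z^n:Cx\le c\}$, and let $x^0$ be a vertex of $\operatorname{conv}X$. There is a real vector $\pi\ge0$ with $\mathbf 1^T\pi\le T_n$ such that*
$$\pi^TCx^0\ge\pi^TCx+1\qquad\forall x\in X\setminus\{x^0\}.\tag{3}$$

*Proof* A convex combination $w$ of linearly independent elements of $G$ has at most $n$ terms. By Lemma 3 with $H=n$, some entry of $-Cw$ is at least $1/T_n$. Apply Lemma 4 with $Y=\{C^T\pi:\pi\ge0,\ \mathbf 1^T\pi\le T_n\}$. □

Note that the bound depends neither on the entries of $C$ and $c$ nor on the number of rows. Its doubly exponential growth cannot be avoided. The weights in the following example are those of a terminal weighted projective space considered by Kasprzyk [14].

**Proposition 1** *For every $n\ge3$ there are $C$, $c$ and $x^0$ as in Theorem 1 such that every $\pi\ge0$ satisfying (3) has $\mathbf 1^T\pi\ge T_{n-2}+1$.*

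*Proof* Let $T=T_{n-2}$ and $\mu=(T/q_1,\dots,T/q_{n-2},1,1)$, so that $\mathbf 1^T\mu=T+1$. Let $Cx\le c$ be the system
$$\mu_r\mathbf 1^Tx-(T+1)x_r\le\mu_r\quad\forall r\le n-2,\qquad -x_{n-1}\le0,\qquad-x_n\le0,\qquad\mathbf 1^Tx\le1.$$
The points $0,e_1,\dots,e_n$ are feasible, and $C\mu\ge-\mathbf 1$.

Let $x$ be an integer solution with $Q=1-\mathbf 1^Tx\ge1$. For $r\le n-2$ we have $-q_rx_r\le QT/(T+1)<Q$, and so $-x_r\le(Q-1)/q_r$. Summing gives $Q-1\le(Q-1)(1-1/T)$. Hence $Q=1$, which implies $x\ge0$ and then $x=0$. Thus $x^0=0$ is the unique minimizer of $\mathbf 1^Tx$ over $X$, and it is a vertex.

Applying (3) to $e_1,\dots,e_n$ gives $-C^T\pi\ge\mathbf 1$. Therefore $T+1\le-\pi^TC\mu\le\mathbf 1^T\pi$. □

We now return to the setting of Section 2. Theorem 1 shows that a nearly optimal exposed solution can be made optimal by a proportionally small change in the objective.

**Corollary 1** *If $x^0$ is exposed and has $s$ nonzero entries, then $\kappa(x^0)\le T_s\Delta$. Moreover, let $d^0\in\mathbb R^n_+$ be a target, let $\gamma=\max_{x\in S}(d^0)^T(x-x^0)$, and let $\varepsilon\ge0$. Then some $d\in D^*$ with margin $\varepsilon$ satisfies*
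$$\|d-d^0\|_\infty\le(\gamma+\varepsilon)\,T_s\Delta.$$

*Proof* For the first assertion we may assume $n=s$, by Lemma 1(ii). Apply Theorem 1 to the system $Ax\le b$, $-x\le0$. The objective $C^T\pi$ has margin $1$, is therefore nonnegative, and has norm at most $T_s\Delta$. For the second assertion, take $d=d^0+(\gamma+\varepsilon)d^1$, where $d^1$ attains $\kappa(x^0)$. □

The factor $\Delta$ is needed already for two variables. For an integer $M\ge2$, consider
$$x_1+Mx_2\le2M-1,\qquad x^0=(M-1,1).\tag{4}$$
The objective $(1,M+1)$ has margin $1$. Comparison with $(M-2,1)$ and $(2M-1,0)$ shows that margin $1$ requires $d_1\ge1$ and $d_2\ge Md_1+1$. Hence $\kappa(x^0)=M+1$.

Once $T_s$ exceeds $N$, each further variable roughly squares the bound of Corollary 1. The next theorem shows that it costs only a factor polynomial in $N$.

**Theorem 2** *Let $x^0$ be exposed, with $s$ nonzero entries, and let $H$ be the largest integer with $T_H\le N$. Then*
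$$\kappa(x^0)\le s^{2s}N^{2+(s-H)^+}.$$

*Proof* Again assume $n=s$, and let $Cx\le c$ be the system $Ax\le b$, $-x\le0$. Let $w=\sum_{i=1}^k\lambda_ig^i$ be a convex combination of linearly independent elements of $G$, with $\lambda_1\ge\dots\ge\lambda_k>0$. By Lemma 4 applied to a cube, it suffices to show that $1/\|w\|_1$ is at most the stated bound.

We may assume $\|w\|_1<N^{-2}$. Then every entry of $-Cw$ is less than $1/N\le1/T_H$. By Lemma 3, $H<k\le s$ and $1/\lambda_{j+1}\le kT_j$ for $1\le j\le H$.

The points $x^0+g^i$ are nonnegative, and their weighted average $x^0+w$ is at most $x^0+\mathbf 1$. It follows that
$$|g^i_j|\le(x^0_j+1)\min\{1/\lambda_i,N\}\qquad\forall i,j.$$
Restrict all vectors to $k$ coordinates on which $g^1,\dots,g^k$ remain independent. By integrality,
$$|\det(w,g^2,\dots,g^k)|=\lambda_1|\det(g^1,\dots,g^k)|\ge1/k.$$
Expanding the determinant on the left and using Lemma 1(i) gives
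$$\frac1k\le k!\,N\,\|w\|_1\prod_{i=2}^k\min\{1/\lambda_i,N\}\le k!\,N\,\|w\|_1\;k^H\,T_1\cdots T_H\;N^{k-1-H}.$$
By (1), $T_1\cdots T_H\le N^2$. Hence $1/\|w\|_1\le k^{H+1}k!\,N^{2+k-H}\le s^{2s}N^{2+s-H}$. □

## 4 Constructing knapsack problems that require large objectives

**Theorem 3** *There is an absolute constant $c_0\ge2$ with the following property. Let $k\ge2$ and $p$ be integers with $T=T_p\ge9^k$. Then there is a program with $m=1$, $n\le p+5k+6$ and $b+1\le T^{c_0}$ that has an exposed solution $x^0$ with*
$$\kappa(x^0)\ge T^{k/2-c_0}.$$

The construction uses $k$ directions that resemble $Me_i-e_{i+1}$, each of which forces the objective to grow by a factor of about $M$. Geometric chains of this kind are a standard source of ill-conditioning; see for example [9]. Encoded directly, they would require capacity $M^k$. We place the items in convex position, so that all $k$ steps share a capacity that is polynomial in $M$. Unwanted solutions are excluded by $p$ further variables, modeled on the simplex of Zaks, Perles and Wills [19].

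Fix $k$, $p$ and $T$ as in the theorem. For $y\in\mathbb R^k$ and $l=0,1,2$, let
$$\sigma_l(y)=\sum_{j=1}^kj^l\,3^{j-1}y_j.$$
For $1\le i\le k-1$, put $M_i=\lceil(T-1+3^i)/3^{i-1}\rceil$. The integer $3^{i-1}M_i-(T-1+3^i)$ lies in $[0,3^{i-1})$. It therefore equals $\sigma_0(\rho^i)$ for a vector $\rho^i\in\{0,1,2\}^k$ with $\rho^i_j=0$ for $j\ge i$. Put $f^i=M_ie_i$, and let $f^0=\rho^0=0$. For $0\le i\le k-1$, define
$$h^i=2\cdot\mathbf 1-e_{i+1}-\rho^i\in\{0,1,2\}^k,\qquad g^i=f^i+h^i-2\cdot\mathbf 1=f^i-e_{i+1}-\rho^i.$$
The last nonzero entry of each $g^i$ is $-1$, and
$$\sigma_0(g^0)=-1,\qquad\sigma_0(g^i)=T-1\quad\forall i\ge1.\tag{5}$$
Since $3^k\le\sqrt T$, we also have $M_i\ge\sqrt T+2$, $\sigma_0(f^i)\le2T$ and $\sigma_0(h^i)\le T$.

Consider the following system in $v=(y,w,z,t)$, where $y\in\mathbb Z^k_+$, $w\in\mathbb Z^p$, $z=(z_0,\dots,z_{k-1})\in\mathbb Z^k$ and $t\in\{-1,0,1\}$:
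$$t=\sum_iz_i,\qquad-1\le2z_i-t\le1\quad\forall i,\tag{6a}$$
$$q_r(w_r+1)+t-1\ge0\quad\forall r\le p,\tag{6b}$$
$$\sigma_0(y-\mathbf 1)+\sum_r\frac T{q_r}w_r+\sum_iz_i\,\sigma_0(h^i-\mathbf 1)=0,\tag{6c}$$
$$\sigma_1(y)-\sum_iz_i\,\sigma_1(f^i)\ge0,\tag{6d}$$
$$\sum_iz_i\,\sigma_2(f^i)-\sigma_2(y)+2k^2T(1-t)\ge0.\tag{6e}$$
By (1), $\sum_rT/q_r=T-1$. Together with (5) and the bound $\sigma_2\le k^2\sigma_0$ on $\mathbb R^k_+$, this shows that the following points are solutions:
$$\begin{aligned}
v^0&=(\mathbf 1,\,0,\,0,\,0),\\
v^{-,i}&=(h^i,\,0,\,-e_i,\,-1),&&0\le i\le k-1,\\
v^{+,i}&=(f^i,\,-\mathbf 1,\,e_i,\,1),&&1\le i\le k-1,\\
\hat v^{\,r}&=(0,\,q_re_r-\mathbf 1,\,e_0,\,1),&&1\le r\le p.
\end{aligned}$$

**Lemma 5** *System (6) has finitely many solutions, and all satisfy $\sigma_0(y)\le2T$. Some affine function vanishes at $v^0$ and is negative at every other solution.*

*Proof* Write $y\preceq y'$ if $y=y'$ or the last nonzero entry of $y-y'$ is negative. If $y\in\mathbb Z^k_+$, $y'\in\{0,1,2\}^k$ and $\sigma_0(y)\le\sigma_0(y')$, then $y\preceq y'$, because $3^{j-1}>2\sum_{l<j}3^{l-1}$. By (6a) there are three cases.

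1. $t=0$ and $z=0$. Then (6b) gives $w\ge0$, and (6c) gives $\sigma_0(y)\le\sigma_0(\mathbf 1)$. Hence $y\preceq\mathbf 1$. If $y=\mathbf 1$, then $w=0$ and $v=v^0$.

2. $t=-1$ and $z=-e_i$. Again $w\ge0$, so $\sigma_0(y)\le\sigma_0(h^i)$ and $y\preceq h^i$.

3. $t=1$ and $z=e_i$. We claim that $y=f^i$. For $i=0$ this follows from (6e). For $i\ge1$, (6b) gives $w\ge-\mathbf 1$, so (5) and (6c) give $\sigma_0(y)\le\sigma_0(f^i)$. With (6d) and (6e),
$$\sum_j(j-i)^23^{j-1}y_j=(\sigma_2-2i\sigma_1+i^2\sigma_0)(y)\le(\sigma_2-2i\sigma_1+i^2\sigma_0)(f^i)=0.$$
Thus $y$ is a multiple of $e_i$, and (6d) and (6e) force $y=f^i$.

In every case $\sigma_0(y)\le2T$ and $w\ge-\mathbf 1$, so (6c) leaves finitely many solutions.

Let $\psi(y)=\sum_jL^jy_j$. Take $L$ so large that, on the finitely many vectors $g^i$, $y-\mathbf 1$ and $y-h^i$ that occur, $\psi$ has the sign of the last nonzero entry. Define
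$$\Psi(v)=\psi(y-\mathbf 1)-\frac12\sum_iz_i\,\psi(f^i-h^i).$$
Then $\Psi(v^0)=0$. In case 1, $\Psi(v)<0$ unless $v=v^0$. In cases 2 and 3, $\Psi(v)\le\psi(g^i)/2<0$. □

Although $v^0$ is a vertex, it lies very close to the convex hull of the other solutions.

**Lemma 6** *There are nonnegative weights on the solutions $v\ne v^0$ of (6), with sum at least $T^{(k-1)/2}$, for which the weighted sum of the vectors $v-v^0$ has all entries in $[-1,1]$.*

*Proof* Put $\mu_{k-1}=1$, and for $j=k-1,\dots,1$ put
$$\mu_{j-1}=M_j\mu_j-\sum_{i>j}\mu_i\rho^i_j.$$
By downward induction, $\sum_{i>j}\mu_i\le\mu_j$ and $\mu_{j-1}\ge(M_j-2)\mu_j\ge\sqrt T\mu_j$. Hence all $\mu_i$ are positive and $\mu_0\ge T^{(k-1)/2}$. The recursion says that $\sum_i\mu_ig^i=-e_k$. Let $\Sigma=\sum_i\mu_i$. Applying $\sigma_0$ and using (5) gives
$$T\mu_0-(T-1)\Sigma=3^{k-1}.\tag{7}$$

Give weight $\mu_i$ to each $v^{-,i}$ and each $v^{+,i}$, and weight $\mu_0T/((T-1)q_r)$ to $\hat v^{\,r}$. The weights of the points $\hat v^{\,r}$ add up to $\mu_0$, so the total weight is $2\Sigma$. In the weighted sum of the vectors $v-v^0$, the $z$ and $t$ parts cancel. The $y$ part is $\sum_i\mu_ig^i=-e_k$. By (7), the $w$ part is
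$$\Big(\frac{T\mu_0}{T-1}-\Sigma\Big)\mathbf 1=\frac{3^{k-1}}{T-1}\,\mathbf 1.\qquad\square$$

It remains to write (6) as one knapsack equation. The next lemma combines the aggregation of equations [6] with a standard way of removing upper bounds [16]. We need explicit control of the coefficients.

**Lemma 7** *Let $R\ge2$ be an integer, and let $U$ be a vector of positive integers with $\prod_l(U_l+1)\le R$. Let $E_0,\dots,E_3$ be affine functions of $(\xi,u)$ whose coefficients and constant terms are integers of absolute value at most $R$. Suppose that every $\xi_j$ has a positive coefficient in $E_0$. Then there are a positive integer vector $a$ and an integer $b\le R^{O(1)}$ such that the nonnegative integer solutions of $a^Tx=b$ are exactly the integer vectors $x=(\xi,u,U-u)$ with*
$$\xi\ge0,\qquad0\le u\le U,\qquad E_0=E_1=E_2=E_3=0.$$

*Proof* Let $\Lambda=6R^3$ and $E=\Lambda^3E_0+\Lambda^2E_1+\Lambda E_2+E_3$. The coefficients and constant term of $E$ are at most $2R\Lambda^3$ in absolute value, and the coefficient of each $\xi_j$ is at least $\Lambda^3/2$. Note that $1+\mathbf 1^TU\le R$. If $\xi\ge0$, $0\le u\le U$ and $E=0$, then $\mathbf 1^T\xi\le4R^2$, and so $|E_i|\le5R^3<\Lambda$ for each $i$. At integer points, successive reduction modulo $\Lambda$ then shows that all $E_i$ vanish.

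Introduce variables $\bar u_l$, and let $F_l=u_l+\bar u_l-U_l$ and $W_l=\prod_{j<l}(U_j+1)$. Let $a^Tx=b$, with $x=(\xi,u,\bar u)$, be the equation
$$5R^4\Lambda^3\sum_lF_l+R^2E+\sum_lW_lF_l=0.\tag{8}$$
Its coefficients are positive, $b\le R^{O(1)}$, and all the vectors in the statement satisfy it.

Conversely, take a nonnegative integer solution of (8) and let $\delta=\sum_lF_l$. We have $\sum_lW_lF_l\ge-\sum_lW_lU_l>-R$. If $\delta\ge1$, then $1+\mathbf 1^Tu\le R+\delta\le2R\delta$. This gives $E\ge-4R^2\Lambda^3\delta$ and makes the left side of (8) positive. Hence $\delta\le0$. It follows that $|\sum_lW_lF_l|<R^2$. By (8) this sum is divisible by $R^2$, so it is zero.

Thus $u+\bar u$ and $U$ represent the same number with place values $W_l$, and the digit sum of $u+\bar u$ is at most that of $U$. Now $U$ is the standard mixed-radix representation of this number. Any other nonnegative representation is brought to it by carries, each of which lowers the digit sum. Therefore $u+\bar u=U$, and (8) reduces to $E=0$. □

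*Proof of Theorem 3* We express (6) in the form required by Lemma 7. The unbounded variables $\xi$ are $y_1,\dots,y_k$ and variables $\zeta_1,\dots,\zeta_p$ that stand for the left sides of (6b). There are $2k+3$ bounded variables $u$:

- $t+1$, the $z_i+1$, and variables $\omega_i$ that stand for $2z_i-t+1$, all with upper bound $2$;
- two variables that stand for the left sides of (6d) and (6e), with upper bound $T^2$.

By Lemma 5, the last two quantities are at most $6k^2T\le T^2$ at every solution, so their upper bounds exclude nothing. Also $\prod_l(U_l+1)=3^{2k+1}(T^2+1)^2\le T^6$.

Multiplying (6c) by $T$ and eliminating $w$ gives the equation $E_0=0$:
$$T\sigma_0(y-\mathbf 1)+\sum_r\Big(\frac T{q_r}\Big)^2(\zeta_r-t+1-q_r)+T\sum_iz_i\,\sigma_0(h^i-\mathbf 1)=0.$$
Every unbounded variable has a positive coefficient. Since the $q_r$ are pairwise coprime, reducing this equation modulo $q_r$ shows that $q_r$ divides $\zeta_r-t+1$. So $w_r=(\zeta_r-t+1)/q_r-1$ is automatically an integer.

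Let $E_1=0$ and $E_2=0$ be the equations that define the two variables for (6d) and (6e), and put
$$E_3=\sum_{i=0}^{k-1}5^i(\omega_i-2z_i+t-1)+5^k\Big(t-\sum_iz_i\Big).$$
Within the bounds, $|\omega_i-2z_i+t-1|\le4$. Hence $E_3=0$ holds exactly when all $k+1$ brackets vanish, and together with $0\le\omega_i\le2$ this is (6a).

All coefficients and constant terms are at most $T^6$ in absolute value. Lemma 7 with $R=T^6$ gives an equation $a^Tx=b$ with $b\le T^{O(1)}$ in $k+p+2(2k+3)=p+5k+6$ variables. Its nonnegative integer solutions are the images of the solutions of (6) under an injective affine map $v\mapsto x(v)$, whose coefficients are at most $T^{O(1)}$ in absolute value. Let $S=\{x\in\mathbb Z^n_+:a^Tx\le b\}$ and $x^0=x(v^0)$. Any variable with $a_j>b$ vanishes on $S$ and may be deleted.

By Lemma 5, some linear function $(d')^Tx$ is uniquely maximized at $x^0$ among the points of $S$ with $a^Tx=b$. Adding a large multiple of $a$ to $d'$ gives a nonnegative objective that is uniquely maximized at $x^0$ over all of $S$. Thus $x^0$ is exposed.

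Finally, let $d$ have margin $1$. Sum the inequalities $1\le d^T(x^0-x(v))$ with the weights of Lemma 6. The left side is at least $T^{(k-1)/2}$. The right side is at most $\|d\|_\infty T^{O(1)}$, by Lemma 6 and the bound on the coefficients of $x(\cdot)$. Hence $\kappa(x^0)\ge T^{k/2-O(1)}$. □

We can now determine the worst case.

**Theorem 4** *For $n\ge2$ and $N\ge4$, let*
$$\eta=1+\big(\min\{n,\log N\}-\log\log N\big)^+.$$
*Over all programs as in Section 2 with at most $n$ variables and $|\hat B|\le N$, and all exposed solutions $x^0$, the largest values of $\kappa(x^0)$ and of $\kappa_{\mathbb Z}(x^0)$ are both $N^{\Theta(\eta)}$. The same holds if only programs with one constraint are allowed.*

*Proof* By Lemma 1(iii) it suffices to treat $\kappa$. Let $\ell=\log\log N$.

For the upper bound we use Theorem 2. By (1), $H\ge\ell-1$, and by Lemma 1(i), $s\le\min\{n,\log N\}$. Therefore $(s-H)^+\le\eta$ and $s\le\ell+\eta$. Since $(\log N)^\ell=2^{\ell^2}\le N^2$, we obtain $s^{2s}\le(\log N)^{2\ell+2\eta}\le N^{4+2\eta}$. Hence $\kappa(x^0)\le N^{6+3\eta}$.

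For the lower bound, let $\eta_0$ be a sufficiently large absolute constant. If $\eta\le\eta_0$, example (4) with $M=\lfloor N/2\rfloor$ gives $\kappa(x^0)\ge\sqrt N\ge N^{\eta/(2\eta_0)}$.

Suppose that $\eta>\eta_0$, and note that $\eta\le\log N$. Let $p$ be the largest integer with $T_p^{c_0}\le N$, and let $k=\lfloor\eta/(10c_0)\rfloor$. By (1), $p\le\ell$ and $T_p\ge N^{1/(3c_0)}$. Since $\log9<10/3$, we have $9^k\le N^{1/(3c_0)}\le T_p$. Theorem 3 therefore gives a knapsack problem with $b+1\le N$ and at most
$$p+5k+6\le\ell+\eta/4+6\le\ell+\eta-1\le n$$
variables. It has an exposed solution with $\kappa(x^0)\ge T_p^{k/2-c_0}=N^{\Omega(\eta)}$. □

Table 1 lists the resulting regimes. Its first row follows from Corollary 1 and example (4), with constants that depend on $n$.

**Table 1** The largest value of $\kappa(x^0)$ over exposed solutions of programs with at most $n$ variables and $|\hat B|\le N$

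| Number of variables | Worst case |
|---|---|
| $n\ge2$ fixed | $\Theta(N)$ |
| $2\le n\le\log\log N+O(1)$ | $N^{\Theta(1)}$ |
| $n=\log\log N+j\le\log N$, with $j\ge1$ | $N^{\Theta(j)}$ |
| $n\ge\log N$ | $N^{\Theta(\log N)}$ |

The last row also says that the inverse-feasible cone can be very thin. If $D^*$ contains the $L_\infty$ ball of radius $\varepsilon$ about $d$, then $d$ has margin $\varepsilon$, so $\varepsilon\le\|d\|_\infty/\kappa(x^0)$. There are therefore knapsack problems of capacity $b$ for which $D^*$ is full-dimensional, yet every such ball has $\varepsilon\le b^{-\Omega(\log b)}\|d\|_\infty$.

## 5 Conclusions

We have determined, up to a constant factor in the exponent, how large an objective may have to be in order to single out an exposed solution of an integer program with nonnegative data. For knapsack problems with capacity at most $b$, integer coefficients with $O(\log^2b)$ bits always suffice and $\Omega(\log^2b)$ bits are sometimes necessary. The best constant in Theorem 1 lies between $T_{n-2}+1$ and $T_n$, and its exact value is open. Our lower bounds concern objectives with positive margin. They do not decide whether the dependence on $s$ in Corollary 1 can be reduced when $\varepsilon=0$.
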